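# A SHORT PROOF OF YAMAZOE'S THEOREM ON RANDOM OBSERVATION PROCESSES

Claude

*Autonomous unpublished manuscript*

## Summary

In [1] Yamazoe adapted the root-finding process of [2] to locate the maximum of a regression function on $[0,1)$. Unlike the procedure of Kiefer and Wolfowitz [3], it does not require unimodality. He assumed a well separated maximum at a point of continuity, bounded $2r$th moments of the errors, and growth conditions on two tuning sequences. He proved that the estimated maximum point and the sampling distribution then converge almost surely to the true maximum point.

This note gives a shorter proof of that theorem, with one growth condition slightly weakened. All the probability theory is reduced to showing that two nonnegative series have finite expectation. The rest is an argument about a single sample path.

The only earlier proof known to me is that of [1], and I keep its outline: control the errors, show that every interval is explored, and compare the estimates. Three of its arguments are no longer needed:

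- the construction of independent, identically distributed errors in each interval, with auxiliary random variables;
- the appeal to the conditional Borel–Cantelli lemma;
- the passage from one-sided limits at rational points to uniform refinement.

The tools used here are conditional expectation, the binomial theorem and Hölder's inequality.

## 1. Notation and the process

For $x\in[0,1)$ let $F_x$ be a distribution on the real line, measurable in $x$, with mean $M(x)$. Fix integers $1=k(0)<k(1)<\cdots$, a positive sequence $h(n)$, and a constant $b>0$. The observations are $(x_1,y_1),(x_2,y_2),\dots$.

The letters $I$ and $J$ denote dyadic intervals $[(i-1)2^{-m},\,i2^{-m})\subset[0,1)$. We call $m$ the *level* of such an interval $I$, and put $k_I=k(m)$. Let $t_l(I)$ be the $l$th smallest index $j$ with $x_j\in I$, or $\infty$ if there is none. Put $\tau_I=t_{k_I}(I)$, and call $I$ *full* at time $n$ if $\tau_I\le n$. When $\tau_I<\infty$, let
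$$Y_I=\frac1{k_I}\sum_{l=1}^{k_I}y_{t_l(I)} .$$
This number does not depend on $n$.

At each time $n\ge1$ only finitely many dyadic intervals are full, and $[0,1)$ is one of them. Since $k(m)$ increases,
$$\text{a dyadic interval which contains a full one is itself full.}\tag{1}$$
Let $B_n(x)$ be the smallest dyadic interval containing $x$ which is full at time $n$, and put
$$N_n(x)=k_{B_n(x)},\qquad M_n(x)=Y_{B_n(x)} .$$
Let $\bar x_n$ be any maximum point of the step function $M_n$, and define
$$\alpha_n(x)=h(N_n(x))\exp\bigl\{-N_n(x)\,[M_n(\bar x_n)-M_n(x)]^b\bigr\},$$
$$Z_n=\int_0^1\alpha_n(x)\,dx,\qquad \beta_n(x)=\alpha_n(x)/Z_n .$$

The distribution of $x_1$ is arbitrary. Given the first $n$ pairs, $x_{n+1}$ has density $\beta_n$. Given the $\sigma$-field $\mathcal G_j$ generated by $x_j$ and the first $j-1$ pairs, $y_j$ has distribution $F_{x_j}$. This is the process of [1], where $\alpha_n$, $\beta_n$ and the probability measure are written $\alpha_n'$, $\beta_n'$ and $\mathrm P'$.

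Finally put $z_j=y_j-M(x_j)$. Let $w_l(I)=z_{t_l(I)}$ if $t_l(I)<\infty$, and $w_l(I)=0$ otherwise. The error attached to $I$ is
$$e_I=\frac1{k_I}\sum_{l=1}^{k_I}w_l(I).$$
It is defined whether or not $I$ ever becomes full. If $\tau_I<\infty$, then $Y_I-e_I$ is an average of values of $M$ on $I$, so
$$\inf_I M+e_I\le Y_I\le\sup_I M+e_I .\tag{2}$$

## 2. On two random series

Both parts of the following lemma come from the fact that at most $k_I$ observations fall in $I$ up to time $\tau_I$.

**LEMMA 1.** *Suppose that, for a positive integer $r$,*
$$\int\{y-M(x)\}^{2r}\,dF_x(y)\le V<\infty\qquad\text{for all }x\in[0,1)\tag{3}$$
*and*
$$\sum_{m=0}^\infty 2^m k(m)^{-r}<\infty .\tag{4}$$
*Then, with probability one,*
$$\sum_I e_I^{2r}<\infty\tag{5}$$
*and*
$$\sum_{1\le n<\tau_I}\int_I\beta_n(x)\,dx<\infty\qquad\text{for every }I.\tag{6}$$

*Note.* The form of $\beta_n$ plays no part in this lemma, and the devices in its proof are classical. Reading the errors at successive visits to a set is Doob's optional skipping [4]. The martingale property of adaptively sampled errors is also used for random search in [5]. Up to its constant, the bound (7) below is a case of the inequality of Dharmadhikari, Fabian and Jogdeo [6], and a sharper recursion of the same kind is given by Rio [7]. Statement (6) is an easy special case of Lévy's conditional Borel–Cantelli lemma (see [8]). None of these results is assumed here.

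**PROOF OF LEMMA 1.** We show that each series has finite expectation. This suffices, because there are only countably many $I$.

The event $\{n<\tau_I\}$ is determined by the first $n$ pairs. Hence
$$\mathrm E\sum_{1\le n<\tau_I}\int_I\beta_n(x)\,dx=\mathrm E\,\#\{n\ge1:\ n<\tau_I,\ x_{n+1}\in I\}\le k_I ,$$
which gives (6).

For (5) we may assume $V\ge1$. Fix $I$, omit it from the notation, and put $S_0=0$ and $S_l=w_1+\cdots+w_l$. We have $\mathrm E(z_j\mid\mathcal G_j)=0$ and $\mathrm E(z_j^{2r}\mid\mathcal G_j)\le V$. The event $\{t_l=j\}$ belongs to $\mathcal G_j$. On this event $w_l=z_j$, while $S_{l-1}$ equals the $\mathcal G_j$-measurable sum $\sum_{i<j}z_i\mathbf 1\{x_i\in I\}$. Conditioning on $\mathcal G_j$ and summing over $j$, we obtain
$$\mathrm E\,w_l^{2r}\le V,\qquad \mathrm E\,(S_{l-1}^{2r-1}w_l)=0 .$$
The first relation, with Hölder's inequality, supplies the integrability needed for the second.

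Let $u_l=1+\mathrm E\,S_l^{2r}$, and expand $(S_{l-1}+w_l)^{2r}$ by the binomial theorem. The term linear in $w_l$ has mean zero. For $2\le i\le 2r$, Hölder's inequality gives
$$\mathrm E\,|S_{l-1}^{2r-i}w_l^{\,i}|\le u_{l-1}^{1-i/(2r)}\,V^{i/(2r)}\le V u_{l-1}^{1-1/r}.$$
The binomial coefficients sum to $4^r$. Therefore, with $A=4^rV$,
$$u_l\le u_{l-1}+A\,u_{l-1}^{1-1/r}\le\bigl(u_{l-1}^{1/r}+A\bigr)^r .$$
Since $u_0=1$, it follows that $u_l^{1/r}\le1+Al$. Taking $l=k_I$, we get
$$\mathrm E\,e_I^{2r}\le(1+A)^r\,k_I^{-r}.\tag{7}$$
There are $2^m$ intervals of level $m$, so (4) gives $\mathrm E\sum_Ie_I^{2r}<\infty$. ∎

## 3. Convergence to the maximum point

From now on we work with one sample path satisfying (5) and (6). By (5), for every $\delta>0$ only finitely many $I$ have $|e_I|>\delta$.

**LEMMA 2.** *Suppose that $M$ is bounded above and that*
$$h\text{ is nondecreasing},\qquad\sum_{n=1}^\infty\frac1{h(n)}=\infty .\tag{8}$$
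*Then, on every path satisfying* (5) *and* (6), *each dyadic interval eventually becomes full. Consequently $N_n(x)$ and the level of $B_n(x)$ tend to infinity uniformly in $x$.*

**PROOF.** By (2), $M_n(\bar x_n)\le K$ for all $n$, where $K=\sup M+\sup_J|e_J|<\infty$.

Suppose that $\tau_I=\infty$ for some $I$ of level $m$. By (1), for $x\in I$ the interval $B_n(x)$ is always one of the $m$ dyadic intervals which properly contain $I$. Thus the pair $(N_n(x),M_n(x))$ takes only finitely many values as $x$ runs over $I$ and $n$ over the positive integers. Hence there is $\eta>0$ such that
$$\alpha_n(x)\ge h(N_n(x))\exp\bigl\{-N_n(x)[K-M_n(x)]^b\bigr\}\ge\eta\qquad(x\in I,\ n\ge1).$$
Also $N_n\le n$ everywhere, so $Z_n\le h(n)$. Therefore $\int_I\beta_n\,dx\ge 2^{-m}\eta/h(n)$ for all $n$, and (8) contradicts (6).

For the last assertion, once all $2^m$ intervals of level $m$ are full, every $B_n(x)$ has level at least $m$. ∎

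**THEOREM** (Yamazoe). *Assume* (3), (4) *and* (8). *Assume also that*

(9) *$M(x_0)=\max M$, and $\sup_{x\notin G}M(x)<M(x_0)$ for every neighbourhood $G$ of $x_0$;*

(10) *$M$ is continuous at $x_0$;*

(11) *$h(k(m))>c\,2^m$ for some $c>0$ and all $m\ge1$;*

(12) *the sequence $h(n)e^{-an}$ is bounded for every $a>0$.*

*Then, with probability one, $\bar x_n\to x_0$, and*
$$\lim_{n\to\infty}\int_{E\cap[0,1)}\beta_n(x)\,dx=1$$
*for every open interval $E$ containing $x_0$.*

**PROOF.** By Lemma 1 it suffices to consider a path satisfying (5) and (6). Lemma 2 applies because of (9).

Given $E$, write $E^c=[0,1)\setminus E$ and choose $\rho>0$ with $(x_0-2\rho,x_0+2\rho)\subset E$. By (9) there is $\delta>0$ such that $M(x)\le M(x_0)-4\delta$ whenever $|x-x_0|\ge\rho$.

By Lemma 2, (5) and (10), the following hold for all large $n$: every $B_n(x)$ has length at most $\rho$ and satisfies $|e_{B_n(x)}|\le\delta$, and $M\ge M(x_0)-\delta$ on $B_n(x_0)$. For such $n$ and $x\in E^c$, the interval $B_n(x)$ lies at distance at least $\rho$ from $x_0$. So (2) gives $M_n(x)\le M(x_0)-3\delta$ and $M_n(x_0)\ge M(x_0)-2\delta$. Hence
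$$M_n(\bar x_n)-M_n(x)\ge\delta\qquad\text{for all }x\in E^c.\tag{13}$$
In particular $\bar x_n\in E$ for all large $n$. Since $E$ is arbitrary, $\bar x_n\to x_0$.

Next let $m$ be the level of $B_n(\bar x_n)$, so that $m\ge1$ for large $n$. The half of this interval containing $\bar x_n$ is not full, and by (1) it contains no full interval. On that half, therefore, $B_n(x)=B_n(\bar x_n)$ and $\alpha_n(x)=h(k(m))$. By (11),
$$Z_n\ge2^{-m-1}h(k(m))>c/2 .$$
Together with (13), this gives, for large $n$,
$$\int_{E^c}\beta_n(x)\,dx\le\frac2c\,\sup_x\,h(N_n(x))\,e^{-\delta^bN_n(x)} .$$
The right side tends to zero by Lemma 2 and by (12) with $a=\delta^b/2$. ∎

*Remark* 1. The theorem contains that of [1] in full. Conditions (3) and (8)–(12) are Yamazoe's; he states the monotonicity of $h$ in his Lemma 2, together with the divergence of $\sum1/h(n)$. In place of (4) he assumes
$$\sum_{m=0}^\infty2^mk(m)^{-r(1-2/b)}<\infty ,\tag{14}$$
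which implies (4) because $k(m)\ge1$. Condition (14) forces $b>2$, whereas (4) allows every $b>0$. For example, when (3) holds with $r=2$, one may take $k(m)=2^m$, $h(n)=n$ and $b=1$.

2. The upper and lower bounds for $Z_n$ in Section 3, the idea of bounding $\alpha_n$ below on an unexplored interval, and the comparison (13) are taken from [1]. The simplification lies in Lemma 1 and in working throughout with the countable family of dyadic intervals. In particular, we never need the distribution of the points within an interval, any independence among the errors, or the rate $\sup_Ik_I|e_I|^b<\infty$ proved in Lemma 1 of [1].
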